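# Next-Hop Tables for the Pareto Front of Minimal Length Maximal Capacity Paths: The Exponent 3/5 in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a network with edge lengths and capacities, the Pareto optimal paths between two vertices fall into $K$ classes of equivalent paths. Laskov and Marinov describe each class by a separate digraph. Even if only one path per class is kept, separate next-hop arrays can take about $Kn$ pointers, where $n$ is the number of vertices. We study how much can be saved when the classes share pointers.

For all $K\le r\le n$ we construct a planar acyclic network with at most $n$ vertices, $r$ edges of finite capacity and $K$ classes. To show a path of every class of this network, in any order, an array with one pointer per vertex must be written $\Omega\big((n+r^{2/5}(Kn)^{3/5})/\log^{10}(2K)\big)$ times. We also prove that $O(n+r^{2/5}(Kn)^{3/5})$ writes suffice in every acyclic network. In sparse acyclic networks the factor $K$ can therefore be reduced to $K^{3/5}$, and to no smaller power. If cycles are allowed and $n$ is at least a constant times $K\log K$, then $\Omega(Kn)$ writes can be necessary.

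**Keywords:** biobjective shortest path problem, Pareto front, next-hop table, lower bound, planar network

## 1 Introduction

A route in a network is often judged both by its length and by the capacity of its narrowest edge. The resulting biobjective problem goes back to Hansen [1]. Its Pareto optimal paths form $K$ classes of paths with equal length and equal capacity. One representative of each class gives a *minimal complete set*, which contains a shortest admissible route for every feasible demand.

Laskov and Marinov [2] compute all the classes in time $K\cdot O(n\log n+m)$ for a network with $n$ vertices and $m$ edges. For every class they run Dijkstra's algorithm again and store a new digraph, from which a representative can be read by following pointers. Shinn and Takaoka [3] also keep successor pointers for the different flow amounts. It is natural to ask whether the pointers must be rebuilt $K$ times, or whether most of them can be passed from one class to another. The model of [2] distinguishes restricted edges from edges of infinite capacity, and the number $r$ of restricted edges turns out to govern the answer.

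Raising the demand amounts to deleting edges, so the problem is close to decremental shortest paths. For that problem, conditional lower bounds on the running time are proved in [4], [5] and [6]. The hypotheses used for the weighted bounds in [4] and [6] were recently refuted [7]. We are not aware of an earlier lower bound on the number of pointers that a minimal complete set needs.

The closest structural results concern a fixed network. Two unique shortest paths of an acyclic network separate at most once, which is the branching argument of Coppersmith and Elkin [8]. Krauthgamer and Zondiner [9] use crossing straight segments to force many such separations. Taking the paths in groups of $\sqrt n$ shows that $K$ unique shortest paths of a fixed acyclic network can be displayed with $O(n+K\sqrt n)$ pointer writes. For $K\le n$, examples that only vary the end points of the paths therefore cannot exceed $n^{3/2}$.

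We show that for acyclic networks with $K\le r\le n$ the worst case is

$$n+r^{2/5}(Kn)^{3/5},$$

up to a factor $O(\log^{10}(2K))$. For $K=r=n$ this is $n^{8/5}$. The lower bound is unconditional. It holds for planar networks with polynomially bounded integer weights, and for every order of the classes. It applies to representations with one pointer per vertex and to algorithms that report their paths in that form. For comparison, the $K$ pairs of objective values of a planar network can be computed in time $\tilde O(n^{3/2})$ with the offline algorithm of [10].

The construction borrows three ideas. Quadratic costs on a planarized bipartite graph are used by Gajjar and Radhakrishnan [11]. Changes of lengths are simulated by parallel edges in [6]. Passing to a small subset before taking a union bound is familiar from random Cayley graphs [12]. To these we add a family of paths, driven by a binary counter, that cross each other very often although few edges are deleted.

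Section 2 fixes the notation and states the problem. Section 3 contains two helper constructions, the lower bound, the matching upper bound and the example with cycles. Section 4 lists what remains open.

## 2 Problem formulation

### 2.1 Basic notations and definitions

A *network* $N=(V,E,f,g)$ is a digraph without parallel edges, with lengths $f:E\to(0,\infty)$ and capacities $g:E\to(0,\infty]$. An edge is *restricted* if its capacity is finite. We fix a source $s$ and a terminal $t$ that is reachable from $s$. The *length* $x(\alpha)$ of a path is the sum of its edge lengths, and its *capacity* $y(\alpha)$ is the minimum of its edge capacities. Logarithms are to base 2.

**Definition 1** An $(s,t)$-path $\alpha$ is *Pareto optimal* if no $(s,t)$-path $\beta$ satisfies $x(\beta)\le x(\alpha)$ and $y(\beta)\ge y(\alpha)$ with at least one strict inequality. The Pareto optimal paths with a given length and capacity form a *class*.

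We number the classes $P_1,\dots,P_K$ by their capacities $c_1<\dots<c_K$. Clearly $K\le r+1$. Let $N_i$ be the subnetwork of the edges with capacity at least $c_i$. Then $P_i$ is the set of shortest $(s,t)$-paths of $N_i$, because such a path is at least as good as the members of $P_i$ in both criteria.

**Definition 2** Two paths *split* at a vertex $v$ if they leave $v$ along different edges. A *split vertex* of a set of paths is a vertex at which two of them split.

### 2.2 The next-hop table problem

A *pointer array* stores at most one outgoing edge for each vertex. It *displays* an $(s,t)$-path if following the pointers from $s$ produces this path. A *write* sets the pointer of one vertex.

**Definition 3** Consider the sequences of writes that start from the empty array and display, for every class, some path of that class at some moment. The smallest length of such a sequence is $\mathrm{wr}(N)$. The smallest length when the classes must appear in the order $P_1,\dots,P_K$ is $\mathrm{tab}(N)$.

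We have $\mathrm{wr}(N)\le \mathrm{tab}(N)\le K(n-1)$.

A demand in $(c_{i-1},c_i]$, where $c_0=0$, is served optimally by the paths of $P_i$. In an ordered sequence, the writes at a vertex divide the demands into intervals, each with its own next hop. Hence $\mathrm{tab}(N)$ is the smallest total number of rows in routing tables of this kind.

**Example 1** The network $N_1$ of [2] has the classes $\{(1,3,5),(1,2,3,5)\}$, $\{(1,2,5)\}$ and $\{(1,2,4,5),(1,2,3,4,5)\}$. The representatives $(1,2,3,5)$, $(1,2,5)$, $(1,2,4,5)$ take $3+1+2=6$ writes. Every choice of representatives uses at least six edges, so $\mathrm{wr}=\mathrm{tab}=6$.

**Problem 1** Find the largest possible values of $\mathrm{wr}(N)$ and $\mathrm{tab}(N)$ for given $n$, $r$ and $K$.

## 3 The proposed constructions and bounds

### 3.1 The crossing digraph

Let $W\ge2$. Take the points $L_a=(0,a)$ and $R_b=(1,\eta_b)$ for $a,b\in\{0,\dots,W-1\}$, where $\eta_0<\dots<\eta_{W-1}$. We call the segment $L_aR_b$ the *wire* $(a,b)$.

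Choose the $\eta_b$ so that no three wires meet at an interior point. This is possible, since each such meeting imposes a nontrivial linear equation on the $\eta_b$. Put a vertex at every crossing, direct all edges from left to right, and call the resulting plane digraph $Q$. It has $2W+\binom W2^2$ vertices. Let $\varphi(a)=a(W-1-a)$.

**Proposition 1** *Every $(L_a,R_b)$-path of $Q$ has at least*

$$(b-a)^2+\varphi(a)+\varphi(b)+1 \tag{1}$$

*edges. Equality holds exactly for the wire $(a,b)$.*

*Proof* The wire $(a',b')$ crosses $(a,b)$ exactly when $(a'-a)(b'-b)<0$. The number of such wires is

$$\chi=a(W-1-b)+(W-1-a)b=(b-a)^2+\varphi(a)+\varphi(b).$$

So the wire $(a,b)$ has $\chi+1$ edges.

Now take any $(L_a,R_b)$-path. For each wire, record $+1$, $0$ or $-1$ according to whether the interior of the current edge is above, on or below that wire. If the path goes straight at a crossing, one record changes by 2. If it turns, two records change by 1. The total variation of all records is therefore twice the number of inner vertices of the path.

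Each of the $\chi$ crossing wires has $L_a$ and $R_b$ strictly on opposite sides, so it contributes at least 2. A path other than the wire $(a,b)$ makes a turn, and thus leaves the wire of its first edge. That wire starts at $L_a$, so it is not one of the $\chi$ wires, and it contributes at least 1. Such a path has more than $\chi$ inner vertices. □

### 3.2 Networks with scheduled lengths

**Definition 4** A *schedule* consists of a digraph $D$ with a terminal $t$, and disjoint sets of *control edges* $C_1,\dots,C_h$. For each *time* $\tau=1,\dots,K$ it specifies a start vertex $u_\tau$ and integer lengths $f_\tau$. These lengths equal 1 outside the control sets and may have any sign on them. We require that:

1. every $(u_\tau,t)$-path contains exactly one edge of each $C_j$;
2. there is a unique $f_\tau$-shortest $(u_\tau,t)$-path $\beta_\tau$.

For each $j$, the times are divided into $J_j$ intervals, on each of which the lengths of the edges of $C_j$ do not change.

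**Proposition 2** *A schedule defines a network with*

$$r_0=K+\sum_j |C_j|\,J_j$$

*restricted edges, $|V(D)|+1+r_0$ vertices and exactly $K$ classes. The class $P_\tau$ consists of one path $\alpha_\tau$, which uses the same non-control edges of $D$ as $\beta_\tau$. All finite weights are positive integers, polynomially bounded in $K$, $|E(D)|$ and $\max|f_\tau|$.*

*Proof* Put $M=1+2\max_{\tau,e}|f_\tau(e)|$. The non-control edges keep length 1 and are unrestricted.

Replace each $e\in C_j$ by $J_j$ parallel edges. If $I$ is the $i$-th interval of $C_j$, the $i$-th copy gets capacity $\max I$ and length $iM+f_\tau(e)$, where $\tau\in I$. These lengths are positive and increase with $i$.

Let $M'$ be one more than the sum of all lengths defined so far. Add a source $s$ and, for each $\tau$, a *selector* edge $(s,u_\tau)$ of capacity $\tau$ and length $\tau M'$.

Consider the edges of capacity at least $\tau$. Every control edge has a copy among them, and its shortest such copy belongs to the interval that contains $\tau$. By the choice of $M'$, a shortest $(s,t)$-path starts with selector $\tau$. It then uses only shortest copies, and by condition 1 the terms $iM$ add the same amount to all such paths. Hence the shortest path $\alpha_\tau$ is unique and follows $\beta_\tau$. Its capacity is exactly $\tau$, and uniqueness makes it Pareto optimal.

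Every other $(s,t)$-path has some capacity $\tau\in\{1,\dots,K\}$ and is longer than $\alpha_\tau$. So there are no further Pareto optimal paths.

Finally, subdivide every restricted edge into an edge with the same weights and an unrestricted edge of length 1. This removes the parallel edges and adds $h+1$ to the length of every $(s,t)$-path. □

### 3.3 The lower bound

Fix integers $k\ge13$ and $T\ge1$, and put

$$w=2^k,\qquad W=(k+2)w,\qquad \ell=\log(4Tw^2).$$

Let $h$ be a multiple of $w$ with

$$h\ge4\ell w. \tag{2}$$

**The digraph.** Place $h$ copies of $Q$ in a row and call them *layers*. For $j<h$, the control edge $e_{j,a}$ joins $R_a$ in layer $j$ to $L_a$ in layer $j+1$. The control edge $e_{h,a}$ joins $R_a$ in layer $h$ to $t$. Let $C_j=\{e_{j,a}:0\le a<W\}$.

**The times.** There are $Tw^2$ times. They are the triples $\tau=(p,z,a)$ in lexicographic order, where $1\le p\le T$ is the *phase* and $0\le z,a<w$. Write $z=\sum_{l<k}z_l2^l$ in binary.

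Let $o_{p,j}\in\{0,\dots,w-1\}$, for $0\le j\le h$, be *offsets* that will be chosen in Lemma 1. Define the heights

$$H_j(\tau)=a+o_{p,j}+\sum_{l=0}^{k-1}z_l\,2^l\operatorname{dist}(j,\,2^{k-l}\mathbb Z). \tag{3}$$

Each term of the sum is at most $w/2$, so $0\le H_j(\tau)<W$. The slopes are $\sigma_j=H_j(\tau)-H_{j-1}(\tau)$ for $1\le j\le h$, and we set $\sigma_{h+1}=0$.

The digit $z_l$ switches a triangular wave on or off. A wave with many turning points is expensive to switch, but it belongs to a digit that rarely changes.

**The lengths.** The start vertex $u_\tau$ is $L_{H_0(\tau)}$ in layer 1. With $\gamma_j=2$ for $j<h$ and $\gamma_h=1$, set

$$f_\tau(e_{j,b})=2(\sigma_{j+1}-\sigma_j)\,b-\gamma_j\varphi(b). \tag{4}$$

**Proposition 3** *For every choice of offsets these data form a schedule, and the following hold.*

1. *In layer $j$ the path $\beta_\tau$ follows the wire $(H_{j-1}(\tau),H_j(\tau))$.*
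2. *Two different times of the same phase use different wires in every layer.*
3. *The resulting network is planar and acyclic. It has $r_0\le Thw(k+2)^2$ restricted edges and at most $hW^4+r_0$ vertices.*

*Proof* A $(u_\tau,t)$-path uses one edge $e_{j,b_j}$ of each $C_j$. Put $b_0=H_0(\tau)$. By (1), (4) and summation by parts, its length is at least

$$\sum_{j=1}^h(b_j-b_{j-1}-\sigma_j)^2+\Big[h+\varphi(b_0)-2\sigma_1b_0-\sum_{j=1}^h\sigma_j^2\Big].$$

Equality holds exactly when the path follows a wire in every layer. The bracket depends only on $\tau$. The first sum vanishes exactly when $b_j=H_j(\tau)$ for all $j$. This proves that we have a schedule and that statement 1 holds.

By (3),

$$\sigma_j=o_{p,j}-o_{p,j-1}+\sum_l\pm z_l2^l,$$

with signs that depend only on $j$ and $l$. Suppose that $l$ is the lowest digit in which $z$ and $z'$ differ. Within one phase, their slopes then differ by $2^l$ modulo $2^{l+1}$. So the wire determines $z$, and then also $a$. This proves statement 2.

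For statement 3, let $2^{v(j)}$ be the largest power of two that divides $j$. The $l$-th wave turns only at multiples of $2^{k-l-1}$. Hence, for $j<h$, the difference $\sigma_{j+1}-\sigma_j$ depends only on $p$ and on the $\min\{k,v(j)+1\}$ leading digits of $z$. The same is true for $j=h$, because $w$ divides $h$. We can therefore take $J_j=T\,2^{\min\{k,v(j)+1\}}$, and

$$\sum_{j=1}^hJ_j=T\Big(\sum_{v=0}^{k-2}\frac h{2^{v+1}}\,2^{v+1}+\frac h{2^{k-1}}\,2^k\Big)=T(k+1)h.$$

Thus $r_0=Tw^2+T(k+1)hW\le Thw(k+2)^2$.

The layers, together with $s$ and $t$, have at most $hW^4$ vertices. All edges point to the right, and the control edges preserve the vertical order. Their copies and the selectors can be drawn without crossings. □

**Example 2** To illustrate (3) on a small scale, take $k=2$, four layers and zero offsets. The slopes are as follows.

| $z$ | $\sigma_1$ | $\sigma_2$ | $\sigma_3$ | $\sigma_4$ |
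|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 |
| 1 | 1 | 1 | −1 | −1 |
| 2 | 2 | −2 | 2 | −2 |
| 3 | 3 | −1 | 1 | −3 |

Every layer sees four different slopes. Yet $\sigma_2-\sigma_1$ and $\sigma_4-\sigma_3$ both take the values $0,0,-4,-4$, so the lengths in $C_1$ and $C_3$ change only once.

If the classes may be reordered, one could try to group paths from different phases that share their wires. The offsets prevent this. For a set $S$ of times, let $E_j(S)$ be the set of wires that they use in layer $j$. Put $B=w^2/16$.

**Lemma 1** *The offsets can be chosen so that every set $S$ of $B$ times satisfies*

$$\sum_{j\text{ odd}}|E_j(S)|\ge\frac{hB}4.$$

*Proof* *Step 1: choosing the offsets.* For a set $A$ of times, let $A_p$ be its part in phase $p$, and $A_{<p}$ its part in earlier phases. Let $X(A)$ be the number of pairs $(p,j)$, with $j$ odd, for which $E_j(A_p)\cap E_j(A_{<p})\ne\varnothing$.

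Choose all offsets independently and uniformly. The pairs $(o_{p,j-1},o_{p,j})$ with $j$ odd are disjoint, and we reveal them phase by phase. A given time of phase $p$ uses a given wire of layer $j$ for at most one of the $w^2$ values of this pair. So, conditionally on everything revealed before, $(p,j)$ is counted with probability at most $|A_p||A_{<p}|/w^2$. Therefore

$$\mathbb E\,2^{X(A)}\le\prod_{p,\ j\text{ odd}}\Big(1+\frac{|A_p||A_{<p}|}{w^2}\Big)\le\exp\Big(\frac h{2w^2}\binom{|A|}2\Big)\le2^{\frac h{w^2}\binom{|A|}2}.$$

By Markov's inequality, the bound

$$X(A)\le\frac h{w^2}\binom{|A|}2+\ell|A| \tag{5}$$

fails with probability at most $2^{-\ell|A|}$. There are at most $(Tw^2)^i$ sets of size $i$, so the total failure probability is at most $\sum_{i\ge1}4^{-i}<1$. Fix offsets for which (5) holds for all $A$.

*Step 2: sampling from $S$.* Let $d_{p,j}=|E_j(S_p)\cap E_j(S_{<p})|$. By statement 2 of Proposition 3,

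$$|E_j(S)|=B-\sum_pd_{p,j}. \tag{6}$$

Form $A\subseteq S$ by keeping each time independently with probability $\theta=4/w$. Note that $\theta^2B=1$.

For each of the $d_{p,j}$ common wires, choose one user in $S_p$ and one in $S_{<p}$. These pairs are disjoint, since a time uses only one wire of the layer. As $\theta^2d_{p,j}\le1$, a pair $(p,j)$ with $j$ odd is counted in $X(A)$ with probability at least

$$1-(1-\theta^2)^{d_{p,j}}\ge\tfrac12\theta^2d_{p,j}.$$

Taking expectations in (5) gives

$$\frac{\theta^2}2\sum_{p,\ j\text{ odd}}d_{p,j}\le\frac{h\theta^2B^2}{2w^2}+\ell\theta B.$$

With (2), it follows that

$$\sum_{p,\ j\text{ odd}}d_{p,j}\le\frac{hB}{16}+\frac{\ell wB}2\le\frac{hB}4.$$

Summing (6) over the $h/2$ odd layers completes the proof. □

Let $N(k,h,T)$ be the network with these offsets.

**Lemma 2** *Any $B$ different Pareto optimal paths of $N(k,h,T)$ have at least $2^{-25}hw^4/(k+2)^2$ split vertices. Consequently*

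$$\mathrm{wr}(N(k,h,T))\ge\frac{Thw^4}{2^{21}(k+2)^2}. \tag{7}$$

*Proof* The crossing lemma [13] states that a drawing of a simple graph with $\nu$ vertices and $e\ge4\nu$ edges has at least $e^3/(64\nu^2)$ crossings. For every $e$, the number of crossings is therefore at least $e^3/(64\nu^2)-\nu$.

Let $S$ be the set of times of the given paths. We apply this bound to the wires $E_j(S)$, with $\nu=2W$. Different crossings are different vertices of the network, and each of them is a split vertex.

By Lemma 1, the average of $|E_j(S)|$ over the odd layers is at least $w^2/32$. By convexity, the number of split vertices is at least

$$\frac h2\Big(\frac{w^4}{2^{23}(k+2)^2}-2(k+2)w\Big)\ge\frac{hw^4}{2^{25}(k+2)^2}.$$

The last step uses $w^3\ge2^{25}(k+2)^3$, which holds for $k\ge13$.

Now take any sequence of writes as in Definition 3. For every class, choose a moment at which its only path is displayed. Sort the classes by these moments and cut them into $16T$ consecutive blocks of size $B$. Every split vertex of a block is written between the first and the last moment of that block. These periods do not overlap, which proves (7). □

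**Theorem 1** *Let $1\le K\le r\le n$ and $n\ge2$. There is a planar acyclic network $N$ with at most $n$ vertices, at most $r$ restricted edges and at most $K$ classes, such that*

$$\mathrm{wr}(N)=\Omega\!\left(\frac{n+r^{2/5}(Kn)^{3/5}}{\log^{10}(2K)}\right).$$

*Each class consists of one path, and all finite weights are positive integers bounded by $n^{O(1)}$.*

*Proof* Put $u=(Kn/r)^{1/5}$ and $\lambda=4\log(4K)$. Then $r^{2/5}(Kn)^{3/5}=Kn/u^2$, and $r\le n$ gives $K\le u^5$.

If $K<u^2$, then $Kn/u^2<n$. If $u<2^{13}\lambda^2$, then $Kn/u^2\le nu^3=O(n\lambda^6)$. In both cases a single path with $n$ vertices proves the claim.

Otherwise choose the parameters as follows:

- $w=2^k$ is the largest power of two not exceeding $u/\lambda^2$;
- $T=\lfloor K/u^2\rfloor$;
- $h$ is the largest multiple of $w$ not exceeding $n/u^4$.

Then $k\ge13$, $T\ge1$, $Tw^2\le K$ and $k+2\le\lambda/4$. Since $n/u^4=ur/K\ge u\ge\lambda^2w$, we have $h\ge n/(2u^4)\ge\lambda w$. This gives (2).

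By Proposition 3, the network $N(k,h,T)$ satisfies

$$r_0\le\frac K{u^2}\cdot\frac n{u^4}\cdot\frac u{\lambda^2}\cdot\frac{\lambda^2}{16}=\frac r{16},$$

and it has at most $n/(4\lambda)^4+r/16\le n$ vertices. The lengths (4) have absolute value $O(W^2)$, so Proposition 2 bounds the weights.

Finally, $T\ge K/(2u^2)$ and $w\ge u/(2\lambda^2)$. So (7) gives $\mathrm{wr}=\Omega\big(Kn/(u^2\lambda^{10})\big)$, and in the present case $Kn/u^2\ge n$. □

**Corollary 1** *The bound of Theorem 1 also holds for:*

1. *the total number of writes, when each new array may be obtained by modifying a free copy of any earlier array;*
2. *the number of edge insertions into an initially empty forest of network edges, with directions ignored and deletions free, that must contain a path of every class at some moment. This includes predecessor arrays.*

*Proof* In the first case, traverse the tree of versions and restore the overwritten pointers on the way back. This at most doubles the number of writes.

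In the second case, the claim is clear for a single path. For $N(k,h,T)$, form blocks as in Lemma 2, and let $U$ be the union of the paths of a block. If the block has $b$ split vertices, then $U$ has at least $|V(U)|-1+b$ edges. At the first moment of the block, the forest contains at most $|V(U)|-1$ of them. So at least $b$ insertions take place during the block. □

### 3.4 The matching upper bound

Let $N$ be any acyclic network, with the subnetworks $N_1,\dots,N_K$ of Section 2.1. To break ties, add $\varepsilon2^i$ to the length of the $i$-th edge, for a sufficiently small $\varepsilon>0$. Distinct paths then have distinct lengths, and the shortest $(s,t)$-path of $N_i$ belongs to $P_i$.

**Algorithm 1** Construct the next-hop tables

```
1: next[v] ← undefined, for all v ∈ V
2: for i = 1, …, K do
3:     α_i ← the shortest (s,t)-path of N_i
4:     for each edge (u,v) of α_i with next[u] ≠ (u,v) do
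5:         next[u] ← (u,v)      ▷ a new row in the table of u
6:     end for
7: end for
```

For the analysis, consider a *window* of $q$ consecutive indices $a,\dots,b$. An edge is *transient* if its capacity lies in $[c_a,c_b)$. For each vertex $v$, list in order the paths of the window that leave $v$. A *change* is a pair of neighbors in this list that split at $v$.

**Lemma 3** *A window with $q$ indices and $\Delta$ transient edges has at most $26(\Delta+1)q^{3/2}$ changes over all vertices.*

*Proof* The paths of the window use transient edges at most $\Delta q$ times. So at most $2\Delta q$ changes involve a transient edge.

Delete the transient edges from each $\alpha_i$, and call the remaining maximal subpaths with at least one edge *pieces*. A piece of $\alpha_i$ is a shortest path in $N_i$ and lies in $N_b\subseteq N_i$. It is therefore the unique shortest path between its ends in $N_b$.

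In particular, a piece is determined by its ends. Also, two pieces split at no more than one vertex. Indeed, if they split at $v$ and at a topologically later vertex $v'$, they would contain different shortest $(v,v')$-paths of $N_b$.

Let $\mu(\pi)$ be the number of paths of the window that have $\pi$ as a piece. Each entry in the list of a vertex has at most two neighbors. Hence two pieces $\pi,\pi'$ that split cause at most $2\min\{\mu(\pi),\mu(\pi')\}$ changes.

The ends of the pieces lie in the set $Z$ formed by $s$, $t$ and the ends of the transient edges. Let $\zeta=|Z|\le2\Delta+2$, and number $Z$ in topological order. To a piece from the $i$-th to the $j$-th vertex of $Z$, assign the integer interval $[i,j)$. We use two facts:

- Pieces of the same path have disjoint intervals.
- If two pieces split at $v$, their intervals intersect. Both contain the number of the last vertex of $Z$ that is not after $v$.

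Fix $1\le l\le q$, put $\rho=q/l$, and consider the pieces with $\mu\ge l$. By the first fact, each integer lies in at most $\rho$ of their intervals. So these intervals have total size at most $\zeta\rho$, and at most $\zeta\sqrt\rho$ of them have size above $\sqrt\rho$. At most $\zeta\sqrt\rho$ have size up to $\sqrt\rho$, because a piece is determined by its ends. There are thus at most $2\zeta\sqrt\rho$ such pieces.

Of two intersecting intervals, one contains the left end of the other. By the second fact, at most $2\zeta\rho^{3/2}$ pairs of these pieces split. Summing over $l$,

$$\sum_{\{\pi,\pi'\}\text{ split}}\min\{\mu(\pi),\mu(\pi')\}\le\sum_{l=1}^q2\zeta\Big(\frac ql\Big)^{3/2}\le6\zeta q^{3/2}.$$

The number of changes is at most $2\Delta q+12\zeta q^{3/2}\le26(\Delta+1)q^{3/2}$. □

**Theorem 2** *Every acyclic network with $n$ vertices, $r$ restricted edges and $K$ classes satisfies*

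$$\mathrm{tab}(N)=O\big(n+r^{2/5}(Kn)^{3/5}\big).$$

*Proof* If $r=0$ or $r>Kn$, the bound $K(n-1)$ is enough. Otherwise put $q=\lceil(Kn/r)^{2/5}\rceil$, and cut the indices into $\lceil K/q\rceil\le r+1$ windows of at most $q$ indices each.

Every write of Algorithm 1 is either the first visit to a vertex in its window or a change. An edge is transient in at most one window, and only if it is restricted. By Lemma 3, the number of writes is at most

$$n\lceil K/q\rceil+26(2r+1)q^{3/2}=O\big(n+r^{2/5}(Kn)^{3/5}\big).\qquad\square$$

The same lemmas bound the branching of a minimal complete set, independently of $n$.

**Corollary 2** *Every acyclic network has a minimal complete set with $O(rK^{3/2})$ split vertices. For all sufficiently large $K$ and all $r\ge K$, some planar acyclic network with at most $r$ restricted edges and at most $K$ classes has a unique minimal complete set, and this set has $\Omega(rK^{3/2}/\log^{10}K)$ split vertices.*

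*Proof* The first claim is trivial for $r=0$. Otherwise apply Lemma 3 to one window that contains all indices. Every split vertex has at least one change.

For the second claim, let $\lambda=4\log(4K)$ and $T=1$. Let $w$ be the largest power of two not exceeding $\sqrt K/\lambda^2$, and $h$ the largest multiple of $w$ not exceeding $r/\sqrt K$. Then $h\ge r/(2\sqrt K)\ge\lambda w$ and $hw(k+2)^2\le r$. Lemma 2 gives the bound. □

For $r=K$ the exponent is $5/2$, whereas $K$ unique shortest paths of a fixed acyclic network have at most $\binom K2$ split vertices.

### 3.5 Networks with cycles

Theorem 2 does not hold without acyclicity.

**Proposition 4** *There is a constant $C$ with the following property. For $K\ge2$ and $n\ge CK\log K$, some network with at most $n$ vertices, $O(n)$ edges, $O(K\log K)$ restricted edges and $K$ classes has $\mathrm{wr}(N)=\Omega(Kn)$.*

*Proof* By the Gilbert–Varshamov bound, there are $K$ binary words of length $b=O(\log K)$, any two of which differ in at least $b/4$ positions. Put $L=\lfloor n/(2b)\rfloor$ and take vertices $v_0,\dots,v_b=t$.

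For each $j=1,\dots,b$, take a path on $L$ new vertices, with edges in both directions and with ends $p_j^0,p_j^1$. The two edges from $v_{j-1}$ to these ends form one control set. The two edges from these ends to $v_j$ form another.

Every time starts at $v_0$. If the $j$-th bit of the $\tau$-th word is $\epsilon$, then at time $\tau$ the edges $(v_{j-1},p_j^\epsilon)$ and $(p_j^{1-\epsilon},v_j)$ have length 0, and the other two have length $L$. The unique shortest path thus traverses the $j$-th two-way path in the direction given by the bit.

Proposition 2 yields a network with $(4b+1)K$ restricted edges and $O(n)$ edges. For large $C$ it has at most $n$ vertices. Any two of its Pareto optimal paths split at $bL/4=\Omega(n)$ or more vertices. So each of the $K-1$ passages from one class to another costs $\Omega(n)$ writes. □

## 4 Conclusion

We have measured how far the class-by-class description of [2] can be compressed when the representatives are stored with one pointer per vertex. In networks with cycles and $n\ge CK\log K$, the factor $K$ can be unavoidable. In acyclic networks with $K\le r\le n$, the worst case is $n+r^{2/5}(Kn)^{3/5}$ up to a polylogarithmic factor. Neither planarity nor a free choice of the order of the classes changes the exponents.

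Two questions remain open: the exact power of the logarithm, and whether Theorem 2 is tight for dense networks in which $r$ is much larger than $n$. Our lower bounds concern pointer arrays and forests in the given network. They do not cover arbitrary encodings of the paths.
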